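# The cost of fixing the width in high-dimensional Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Gaussian units of one fixed width needed to approximate a Gaussian network with varying widths is investigated. The centers and output weights of the approximating network are unrestricted. It is proven that a network on $\mathbb R^d$ with widths in $[1/R,1]$ and output weights of absolute sum at most 1 is approximated within $\varepsilon$, uniformly on $\mathbb R^d$, by $O(d^2R^2\varepsilon^{-2}\ln^2(2dR/\varepsilon))$ units of width 1. In bounds polynomial in $d$, the exponent 2 of $1/\varepsilon$ cannot be lowered for any individual network of spherical units that contains a width other than 1. For the mean-square error under the worst input distribution, such a network has exponent exactly 2 if and only if none of its widths exceeds $\sqrt2$. In contrast, approximating one spherical unit of another width to a fixed relative error in $\mathcal L^2(\mathbb R^d)$ takes a number of units exponential in $d$. The exact exponent and its second-order term are determined.

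**Keywords:** Gaussian radial and kernel networks; rates of approximation; tractability; lower bounds on model complexity

## 1. Introduction

Gaussian units are used in two computational models. In radial-basis-function (RBF) networks (Broomhead & Lowe, 1988), each unit may have its own width. In kernel networks, which include Gaussian support vector machines (Cortes & Vapnik, 1995), all units share one width. Varying widths are used to obtain adaptive rates of approximation (Darrow, 2026; Hangelbroek & Ron, 2010) and rates of order $n^{-1/2}$ for smooth functions of many variables (Girosi, 1995; Kainen, Kůrková, & Sanguineti, 2009). It is natural to ask how many units this freedom saves.

Schmitt (2002) found a gap of a factor 1.5 between the two models in one variable. Kůrková and Kainen (2014) proved that, in every dimension, a kernel network cannot compute exactly a network containing another width, although it can approximate it arbitrarily well. They left the rate of this approximation open.

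Later results cover neighboring cases. In one variable, Ma, Wu, and Yang (2024) found, up to constants, the number of components of a Gaussian location mixture needed to approximate a flatter Gaussian. In quantum optics, Gaussians of fixed width with complex centers are called coherent states. There, Cottier and Chabaud (2026) proved that for a univariate Gaussian of another width the number of terms is unbounded as the error tends to zero. Wei, Wu, Liu, and Liu (2026) obtained exponential lower bounds for tensor powers of non-Gaussian functions.

In this paper, we estimate the rate jointly in the accuracy $\varepsilon$ and the input dimension $d$, with the kernel width normalized to 1. First, we show that in the supremum norm, fixing the width causes no curse of dimensionality. Consider a network with widths in $[1/R,1]$ and output weights of absolute sum at most 1. Up to logarithmic factors, $d^2R^2\varepsilon^{-2}$ kernel units approximate it within $\varepsilon$ on all of $\mathbb R^d$. The network may have any number of units, with arbitrary centers and elliptic shapes.

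Second, we prove a lower bound for every individual network of spherical units that is not already a kernel network. If its largest width is $\rho$, then $\varepsilon^{-\max(2,\rho^2)+o(1)}$ kernel units are necessary as $\varepsilon\to0$ and $d/\ln(1/\varepsilon)\to\infty$. With our upper bounds, this gives a sharp threshold at $\rho=\sqrt2$ for the mean-square error under the worst input distribution. The direction of this threshold is unexpected. The reproducing kernel Hilbert space of the kernel contains all flatter Gaussians and none of width at most $1/\sqrt2$. Yet it is the flat Gaussians that raise the exponent.

Third, we estimate from both sides the error of approximation of any radial function in $\mathcal L^2(\mathbb R^d)$. For one spherical unit of width $\rho\ne1$ and any fixed relative error in $(0,1)$, the number of kernel units needed is
$$\left(\frac{(1+s)^{1+s}}{s^s}\right)^{d/2+O(\sqrt d)},\qquad s=\frac{(\rho-1/\rho)^2}{4}.$$

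Several ingredients of the proofs are known. The sampling argument goes back to Maurey (see Barron, 1993; Girosi, 1995). Random cosine and exponential features for the Gaussian were used by Rahimi and Recht (2007) and Choromanski et al. (2021), and derivatives of the Gaussian by Mhaskar (1995). Matrix ranks bound the number of terms in Reznick (1992) and in the three papers on mixtures and quantum optics cited above. Estimating a rank from the trace and the Frobenius norm is classical (Alon, 2009; Welch, 1974). For perceptron networks, Eldan and Shamir (2016) gave exponential $\mathcal L^2$ lower bounds for radial functions. Safran, Eldan, and Shamir (2019) gave uniform upper bounds for Lipschitz radial functions on a ball that are polynomial in $d$ but not in $1/\varepsilon$.

Section 2 introduces notation. Section 3 contains the polynomial upper bounds and Section 4 the corresponding lower bounds. Section 5 treats $\mathcal L^2(\mathbb R^d)$, and Section 6 lists what remains open.

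## 2. Dictionaries and numbers of units

A *Gaussian unit* on $\mathbb R^d$ is a function $e^{-(x-c)^TB(x-c)}$, where $c\in\mathbb R^d$ and $B$ is symmetric positive definite. Its *widths* are the numbers $\lambda^{-1/2}$, where $\lambda$ runs through the eigenvalues of $B$. A *spherical* unit of width $\sigma$ has the form $e^{-\|x-c\|^2/\sigma^2}$.

A change of scale makes any given kernel width equal to 1, so we use the dictionary
$$G_d:=\{e^{-\|\cdot-c\|^2}\mid c\in\mathbb R^d\}.$$
Its elements are called *kernel units*, and $\operatorname{span}_nG_d$ is the set of real linear combinations of at most $n$ of them.

For $R,\rho\ge1$, let $\mathcal F_d(R,\rho)$ be the set of all finite sums
$$f(x)=\sum_jw_j\,e^{-(x-c_j)^TB_j(x-c_j)},\qquad \sum_j|w_j|\le1,$$
in which all widths lie in $[1/R,\rho]$.

We write $N_{\sup}(f,\varepsilon)$ for the least $n$ such that some $h\in\operatorname{span}_nG_d$ satisfies $\sup_{\mathbb R^d}|f-h|\le\varepsilon$. The numbers $N_\mu(f,\varepsilon)$ and $N_2(f,\varepsilon)$ are defined in the same way with the norms of $\mathcal L^2(\mu)$ and $\mathcal L^2(\mathbb R^d)$. Here $\mu$ is a Borel probability measure, so $N_\mu\le N_{\sup}$.

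We use two results of Kůrková and Kainen (2014, Theorems 3.1 and 4.1(i)). Distinct spherical units are linearly independent on $\mathbb R^d$, and $\operatorname{span}G_d$ is dense in $\mathcal L^2(\mathbb R^d)$.

Throughout, $g(t):=e^{-t^2}$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. Unless stated otherwise, $C$ is an absolute constant and $C_\rho$ depends only on $\rho$. Their values may change between occurrences.

## 3. Uniform approximation by networks with one width

In this section, we show that kernel networks of polynomial size approximate all functions from $\mathcal F_d(R,\rho)$. Put
$$\Gamma(\rho):=\rho^2+\rho\sqrt{\rho^2-1}.$$

**Theorem 3.1.** *Let $d$ be a positive integer, $R,\rho\ge1$, $0<\varepsilon\le\frac12$, $\ell:=\ln(2dR/\varepsilon)$, and $f\in\mathcal F_d(R,\rho)$. Then the following hold:*

(i) *if $\rho=1$, then $N_{\sup}(f,\varepsilon)\le C\,d^2R^2\ell^2\,\varepsilon^{-2}$;*

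(ii) *$N_{\sup}(f,\varepsilon)\le C_\rho\,d^3R^2\ell^3\,\varepsilon^{-\max(2,\Gamma(\rho))}$;*

(iii) *for every Borel probability measure $\mu$ on $\mathbb R^d$,*
$$N_\mu(f,\varepsilon)\le C_\rho\,d^2R^2\ell^2\,\varepsilon^{-\max(2,(2-\sqrt2)\Gamma(\rho))}.$$

The exponent of $1/\varepsilon$ equals 2 in (ii) for $\rho\le2/\sqrt3$ and in (iii) for $\rho\le\sqrt2$.

The proof writes $f$, up to a small error, as the mean of a random function. Each value of this random function is a kernel unit modified in at most two directions. Three lemmas show that such a modified unit can be built from few kernel units. The theorem then follows by sampling.

**Lemma 3.1.** *For every positive integer $m$ there is $\delta>0$ with the following property. For real $\omega$ with $6\omega^2\le m$, there are complex numbers $b_0,\dots,b_{m-1}$, depending continuously on $\omega$, such that $\sum_k|b_k|\le e^{Cm^2}$ and*
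$$\sup_{t\in\mathbb R}\Big|g(t)e^{i\omega t}-\sum_{k<m}b_k\,g(t+k\delta)\Big|\le2^{2-m}.$$

**Proof.** Let $Z$ be standard normal. Then $g(t)=\mathbb E\,e^{i\sqrt2Zt}$ and $\mathbb E|Z|^k\le\sqrt{k!}$, so $|g^{(k)}|\le\sqrt{2^kk!}$. The Taylor expansion of $g$ gives
$$g(t)e^{i\omega t}=e^{-\omega^2/4}g(t-i\omega/2)=\sum_{k\ge0}a_kg^{(k)}(t),\qquad a_k=e^{-\omega^2/4}\frac{(-i\omega/2)^k}{k!}.$$
With $\lambda=\omega^2/2$, we have
$$|a_k|\sqrt{2^kk!}=(e^{-\lambda}\lambda^k/k!)^{1/2}\le1.$$
For $k\ge m$, this number is at most $(e\lambda/k)^{k/2}\le2^{-k}$. So the terms with $k\ge m$ contribute at most $2^{1-m}$.

For $k<m$, replace $g^{(k)}$ by the $k$th forward difference quotient of $g$ with step $\delta$. This changes the $k$th term by at most $|a_k|\,k\delta\sup|g^{(k+1)}|\le2m^2\delta$. With $\delta=2^{-m}/(2m^3)$, the total change is at most $2^{-m}$. The resulting coefficients satisfy $\sum_k|b_k|\le m(2/\delta)^m\le e^{Cm^2}$. □

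To represent flatter units, we need a bounded substitute for the exponential function. For $M\ge1$, define
$$\psi(y):=e^{-1/2}\int_{-\infty}^{\ln M}e^{\tau}\varphi(y-\tau)\,d\tau .$$

**Lemma 3.2.** *For all real $y$:*

(a) *$0\le\psi(y)\le\min(e^y,M)$ and $|\psi'(y)|\le M$;*

(b) *$e^y-\psi(y)\le5M^{1-\theta}e^{\theta y}$ for every $\theta\in[1,2]$;*

(c) *$\psi(y)=\int_{\mathbb R}e^{i\xi y}p(\xi)\,d\xi$ for a function $p$ with $|p|\le M\varphi$.*

**Proof.** We have $\int_{\mathbb R}e^{\theta\tau}\varphi(y-\tau)\,d\tau=e^{\theta y+\theta^2/2}$. Statement (a) follows from the case $\theta=1$, the bound $e^\tau\le M$, and $\int|\varphi'|<1$.

The difference in (b) is the integral defining $\psi$ taken over $\tau>\ln M$ instead. On that range $e^\tau\le M^{1-\theta}e^{\theta\tau}$, and $e^{(\theta^2-1)/2}<5$.

Finally, $\psi$ is the convolution of $\varphi$ with a function of $\mathcal L^1$-norm at most $M$. Fourier inversion gives (c). □

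**Lemma 3.3.** *Let $c,u,v\in\mathbb R^d$ with $u\cdot v=0$, let $0<\varepsilon\le\frac12$, and put $\Lambda:=\ln(2M/\varepsilon)$. The function*
$$F_{c,u,v}(x):=e^{-\|x-c\|^2}\,\psi(u\cdot(x-c))\,\cos(v\cdot(x-c))$$
*satisfies*
$$N_{\sup}(F_{c,u,v},\varepsilon)\le C\Lambda(1+\|u\|^2)(\|v\|^2+\Lambda).$$
*If $u=0$, then $N_{\sup}(F_{c,u,v},\varepsilon)\le C(\|v\|^2+\Lambda)$.*

**Proof.** Suppose first that $u,v\ne0$. The dictionary $G_d$ is invariant under rigid motions, so we may assume that the function is $F_1(x_1)F_2(x_2)\prod_{i>2}g(x_i)$, where
$$F_1(t)=g(t)\psi(\|u\|t),\qquad F_2(t)=g(t)\cos(\|v\|t).$$
Taking real parts in Lemma 3.1, we approximate $F_2$ within $\varepsilon/(4M)$ by a combination $h_2$ of
$$m_2=\lceil6\|v\|^2+\log_2(16M/\varepsilon)\rceil$$
translates of $g$.

By Lemma 3.2(c), $F_1(t)=\int g(t)e^{i\|u\|\xi t}p(\xi)\,d\xi$. Put $\Xi=(2\ln(8M/\varepsilon))^{1/2}$. The range $|\xi|>\Xi$ contributes at most $Me^{-\Xi^2/2}=\varepsilon/8$. On the remaining range, apply Lemma 3.1 with
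$$m_1=\lceil6\|u\|^2\Xi^2+\log_2(32M/\varepsilon)\rceil .$$
The translates used do not depend on $\xi$. Integrating and taking real parts, we obtain a combination $h_1$ of $m_1$ translates with $|F_1-h_1|\le\varepsilon/4$.

The product $h_1(x_1)h_2(x_2)\prod_{i>2}g(x_i)$ belongs to $\operatorname{span}_{m_1m_2}G_d$. Since $|F_1|\le M$ and $|h_2|\le2$, its error is at most $3\varepsilon/4$.

If $u$ or $v$ is zero, the corresponding factor of $F_{c,u,v}$ is constant. Its approximation step is omitted, and $m_1$ or $m_2$ is replaced by 1. □

**Proof of Theorem 3.1.** We may assume that $\sum_j|w_j|=1$. It suffices to reach the error $8\varepsilon$, because rescaling $\varepsilon$ changes only the constants. Set
$$\theta:=\min\big(2,(1-\rho^{-2})^{-1/2}\big),\qquad\gamma:=\frac{\theta}{\theta-1}=\max(2,\Gamma(\rho)),\qquad M:=\varepsilon^{1-\gamma},$$
with $\theta=2$ when $\rho=1$. Then $M^{1-\theta}=\varepsilon$.

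*A random representation.* Write $I-B_j=P_j-Q_j$, where $P_j$ and $Q_j$ are positive semidefinite with orthogonal ranges. The assumption on the widths gives $P_j\le\theta^{-2}I$ and $Q_j\le R^2I$.

Draw an index $j$ with probability $|w_j|$. Then draw independent centered normal vectors $u,v$ with covariance matrices $2P_j,2Q_j$. They are orthogonal almost surely. Put $F:=\operatorname{sgn}(w_j)F_{c_j,u,v}$.

For $z\in\mathbb R^d$ and real $t$,
$$\mathbb E[e^{t\,u\cdot z}\mid j]=e^{t^2z^TP_jz}\le e^{t^2\|z\|^2/\theta^2},\qquad \mathbb E[\cos(v\cdot z)\mid j]=e^{-z^TQ_jz}.\tag{1}$$
So the mean of $F$ would be exactly $f$ if $\psi$ were replaced by the exponential function. Lemma 3.2(b) and (1) with $t=\theta$ therefore give
$$|\mathbb EF(x)-f(x)|\le5\varepsilon\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$
For $0\le t\le2$, Lemma 3.2(a) gives $\psi(y)^2\le M^{2-t}e^{ty}$. Hence
$$\mathbb EF(x)^2\le M^{2-t}\sum_j|w_j|\,e^{(t^2/\theta^2-2)\|x-c_j\|^2}.\tag{3}$$

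Let $F^{(1)},\dots,F^{(k)}$ be independent copies of $F$, and put
$$S:=\frac1k\sum_{i=1}^kF^{(i)}-\mathbb EF.$$
Approximate each $F^{(i)}$ within $\varepsilon$ by Lemma 3.3. Here $\Lambda\le\gamma\ell$, $\mathbb E[\|u\|^2\mid j]\le2d$, and $\mathbb E[\|v\|^2\mid j]\le2dR^2$. Also, $u=0$ when $\rho=1$. By Markov's inequality, with probability at least $\frac34$ the total number of kernel units is at most
$$C_\rho\,k\,d^2R^2\ell^2\quad\text{in general},\qquad C\,k\,dR^2\ell\quad\text{if }\rho=1.\tag{4}$$
By (2), it remains to choose $k$ so that the norm of $S$ is at most $2\varepsilon$ with probability at least $\frac12$.

*Statement (iii).* Take $t=\min(2,\sqrt2\,\theta)$ in (3). Then $\mathbb E\|S\|^2_{\mathcal L^2(\mu)}\le M^{2-t}/k$, so $k=\lceil M^{2-t}\varepsilon^{-2}\rceil$ suffices. Since $(\gamma-1)\theta=\gamma$, the exponent of $1/\varepsilon$ is
$$2+(\gamma-1)(2-t)=\max\big(2,(2-\sqrt2)\gamma\big)=\max\big(2,(2-\sqrt2)\Gamma(\rho)\big).$$
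Together with (4), this proves (iii).

*Statements (i) and (ii).* Taking $t=\theta$ in (3) gives
$$\mathbb EF(x)^2\le M\varepsilon\,W(x),\qquad W(x):=\sum_j|w_j|e^{-\|x-c_j\|^2}\le1.$$
Fix $x$, and put $X_i:=(F^{(i)}(x)-\mathbb EF(x))/(2M)$ and $\alpha:=k\varepsilon/(4M)=k\varepsilon^\gamma/4$. The variables $X_i$ are centered and bounded by 1. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\cosh\Big(\sum_iX_i\Big)\le e^{\alpha W(x)}.$$
If $|S(x)|>\varepsilon$, then $|\sum_iX_i|>2\alpha$. Markov's inequality applied to $\cosh(\sum_iX_i)-1$ and the convexity of the exponential give
$$\Pr(|S(x)|>\varepsilon)\le\frac{e^{\alpha W(x)}-1}{\cosh2\alpha-1}\le\frac{2W(x)}{e^\alpha-1}.\tag{5}$$

The factor $W(x)$ allows a union bound over an infinite lattice, wherever the centers lie. For $\delta:=\varepsilon/(10MRd)$,
$$\sum_{x\in\delta\mathbb Z^d}W(x)\le(1+\sqrt\pi/\delta)^d\le e^{C_\rho d\ell}.$$
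Take $k=\lceil C_\rho\,d\,\ell\,\varepsilon^{-\gamma}\rceil$ with a sufficiently large constant. By (5), with probability at least $\frac34$ we have $|S|\le\varepsilon$ on the whole lattice.

By Lemma 3.2(a), $F$ has Lipschitz constant at most $M(1+\|u\|+\|v\|)$. The mean of this bound is at most $4MR\sqrt d$. So with probability at least $\frac34$, the function $S$ has Lipschitz constant at most $20MR\sqrt d$.

Every point of $\mathbb R^d$ is within $\delta\sqrt d/2$ of the lattice. Thus $\sup|S|\le2\varepsilon$ with probability at least $\frac12$. Substituting $k$ in (4) proves (i) and (ii). □

The construction uses large output weights that nearly cancel. By Lemma 3.1, their absolute sum is at most $e^{C_\rho n^2}$, where $n$ is the stated bound on the number of units.

Theorem 3.1 also applies to classification. If thresholding $f\in\mathcal F_d(R,1)$ separates two subsets of $\mathbb R^d$ with a margin greater than $\varepsilon$ in its output, then a kernel network of the size given in (i) separates them too.

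## 4. Lower bounds for individual networks

In this section, we show that the exponent 2 is optimal for each network of spherical units that contains a width other than 1, and that flat units force larger exponents.

Fix a positive integer $d_0$, distinct pairs $(\sigma_j,c_j)\in(0,\infty)\times\mathbb R^{d_0}$, and nonzero weights $w_j$, for $j=1,\dots,J$. For $d\ge d_0$, pad the centers with zeros and put
$$f_d(x):=\sum_{j=1}^Jw_j\,e^{-\|x-c_j\|^2/\sigma_j^2},\qquad x\in\mathbb R^d.\tag{6}$$

**Theorem 4.1.** *Assume that some width $\sigma_j$ in (6) differs from 1, and let $\rho:=\max_j\sigma_j$. For every $\eta>0$ there are $C_0,\varepsilon_0>0$, depending on $\eta$ and on the network, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $d\ge C_0\ln(1/\varepsilon)$, then for some finitely supported probability measure $\mu$ on $\mathbb R^d$,*
$$N_{\sup}(f_d,\varepsilon)\ge N_\mu(f_d,\varepsilon)\ge\varepsilon^{-\max(2,\rho^2)+\eta}.$$

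The proof arranges the values of a kernel network in a matrix whose rank is at most the number of units, whatever the weights are.

Let $\Omega=\{-1,1\}^D$ carry the uniform probability. We regard a real function $H$ on $\Omega\times\Omega$ as an integral operator on $\mathcal L^2(\Omega)$. Its trace is $\mathbb E\,H(x,x)$, and its Frobenius norm satisfies $\|H\|_F^2=\mathbb E\,H(x,y)^2$. For $0<q<1$, put $K_q(x,y):=q^{\operatorname{dist}(x,y)}$, where dist is the Hamming distance.

**Lemma 4.1.** *The operator $K_q$ is positive semidefinite and has trace 1. If $p=(1-q)/2$ and $\Pi$ is an orthogonal projection of rank at most $n$, then*
$$0\le\operatorname{tr}(\Pi K_q)\le\frac4{pD}+n\,p^{pD/2}.$$

**Proof.** The operator is the $D$th tensor power of a symmetric operator with eigenvalues $1-p$ and $p$. So its eigenvalues are $p^{|T|}(1-p)^{D-|T|}$ for $T\subseteq\{1,\dots,D\}$.

By Chebyshev's inequality for the binomial distribution, the eigenvalues with $|T|\le pD/2$ have sum at most $4/(pD)$. Each of the others is at most $p^{pD/2}$. Finally, $\operatorname{tr}(\Pi K_q)$ does not exceed the sum of the $n$ largest eigenvalues. □

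**Proof of Theorem 4.1.** Deleting the units of width 1 changes $N_\mu$ by at most $J$ and does not change $\max(2,\rho^2)$. So we may assume that all the numbers $\kappa_j:=1-\sigma_j^{-2}$ are nonzero.

For $x_0\in\mathbb R^{d_0}$, put $A_j:=w_je^{-\|x_0-c_j\|^2/\sigma_j^2}$ and
$$A:=\sum_jA_j\quad\text{if }\rho<1,\qquad A:=\sum_{j:\,\sigma_j=\rho}A_j\quad\text{if }\rho>1.$$
By linear independence of Gaussian units, we can fix $x_0$ so that $A\ne0$.

Let $\beta>0$ and $\tau\in(0,1)$ be constants to be chosen. Set
$$D:=\lceil\beta\tau^{-1}\ln(1/\varepsilon)\rceil,\qquad s:=\tau D,$$
so that $\varepsilon^{-\beta}\le e^s\le e\,\varepsilon^{-\beta}$. Assume that $d\ge d_0+D$. For $x,y\in\Omega$, define
$$\zeta(x,y):=\Big(x_0,\ \tfrac{\sqrt\tau}{2}(x\pm y),\ 0\Big)\in\mathbb R^d,\qquad r(x,y):=\tfrac\tau4\|x\pm y\|^2,$$
with the minus sign if $\rho<1$ and the plus sign if $\rho>1$.

Let $\mu_0$ be the distribution of $\zeta(x,x)$ for uniform $x$. Let $\mu_1$ be the distribution of $\zeta(x,y)$ when $(x,y)$ has probability proportional to $e^{2r(x,y)}$. Put $\mu:=(\mu_0+\mu_1)/2$.

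Suppose that $h\in\operatorname{span}_nG_d$ and $\|h-f_d\|_{\mathcal L^2(\mu)}\le\varepsilon$. We may assume that $n\le\varepsilon^{-\max(2,\rho^2)}$, since otherwise there is nothing to prove.

*The rank inequality.* Put $H:=e^r\,h\circ\zeta$. Each kernel unit contributes to $H$ a function of $x$ times a function of $y$. So $H$ has rank at most $n$. Moreover,
$$H=\sum_jA_je^{\kappa_jr}+Z,\qquad Z:=e^r\,(h-f_d)\circ\zeta.$$
Under the uniform probability, $r/\tau$ is binomial with parameters $D$ and $\frac12$. Hence
$$\|Z\|_F^2=\|h-f_d\|^2_{\mathcal L^2(\mu_1)}\,\mathbb E\,e^{2r}\le2\varepsilon^2(e^\tau\cosh\tau)^D\le2\varepsilon^2e^{(1+\tau)s}.$$
Let $\Pi$ be the orthogonal projection onto the range of $H$. Then $\operatorname{tr}((I-\Pi)H)=0$ and $|\operatorname{tr}(\Pi Z)|\le\sqrt n\,\|Z\|_F$. Therefore
$$\Big|\sum_jA_j\operatorname{tr}\big((I-\Pi)e^{\kappa_jr}\big)\Big|\le|\operatorname{tr}Z|+\sqrt{2n}\;\varepsilon\,e^{(1+\tau)s/2}.\tag{7}$$

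Put $q_j:=e^{-|\kappa_j|\tau}$ and $p_j:=(1-q_j)/2$. We have
$$p_j^{\,p_jD/2}\le\varepsilon^{\,\beta p_j\ln(1/p_j)/(2\tau)}.$$
As $\tau\to0$, we have $p_j/\tau\to|\kappa_j|/2$, so the exponent on the right tends to infinity. By Lemma 4.1 and the assumed bound on $n$, for each $\beta$ and each sufficiently small fixed $\tau$,
$$\operatorname{tr}\big((I-\Pi)K_{q_j}\big)=1-o(1)\qquad\text{as }\varepsilon\to0,\tag{8}$$
uniformly in $h$ and $d$. Below, $c$ is a positive constant independent of $\varepsilon$, $h$, and $d$.

*The case $\rho<1$.* Here $r=\tau\operatorname{dist}(x,y)$, so $e^{\kappa_jr}=K_{q_j}$. Since $r(x,x)=0$, we have $|\operatorname{tr}Z|\le\sqrt2\,\varepsilon$. By (8), the left side of (7) is $|A|+o(1)$. Thus
$$n\ge c\,\varepsilon^{-2+(1+\tau)\beta},$$
and the choice $\beta=\eta/3$ gives the claim.

*The case $\rho>1$.* Here $r=s-\tau\operatorname{dist}(x,y)$. Put $\kappa:=1-\rho^{-2}>0$.

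If $\kappa_j>0$, then $e^{\kappa_jr}=e^{\kappa_js}K_{q_j}$. If $\kappa_j<0$, then $e^{\kappa_jr(x,y)}=K_{q_j}(x,-y)$, an operator of trace norm 1. So each unit of width less than $\rho$ contributes $o(e^{\kappa s})$ to the sum in (7). By (8), the left side of (7) is $(|A|+o(1))e^{\kappa s}$.

Since $r(x,x)=s$, we have $|\operatorname{tr}Z|\le\sqrt2\,\varepsilon e^s$. This is $o(e^{\kappa s})$ whenever $\beta<\rho^2$. For such $\beta$, (7) gives
$$n\ge c\,\varepsilon^{-2-\beta(1-2/\rho^2-\tau)}.$$
The number $2+\beta(1-2/\rho^2)$ tends to 2 as $\beta\to0$ and to $\rho^2$ as $\beta\to\rho^2$. Choose $\beta$ close to the better endpoint, and then choose $\tau$ small.

In both cases, the condition $d\ge d_0+D$ follows from $d\ge C_0\ln(1/\varepsilon)$ for a suitable $C_0$. □

For the network (6), let $\gamma_{\sup}$ be the infimum of those $\gamma$ for which there are constants $a,b$ such that
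$$N_{\sup}(f_d,\varepsilon)\le a\,d^{\,b}\varepsilon^{-\gamma}\qquad\text{for all }d\ge d_0,\ 0<\varepsilon\le\tfrac12.$$
Define the mean-square exponent $\gamma_{\rm ms}$ in the same way from $\sup_\mu N_\mu(f_d,\varepsilon)$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1:*

(i) *$\gamma_{\sup}=2$ if $\rho\le2/\sqrt3$;*

(ii) *$\gamma_{\rm ms}=2$ if and only if $\rho\le\sqrt2$;*

(iii) *if $\rho>\sqrt2$, then $\rho^2\le\gamma_{\rm ms}\le1.18\rho^2$ and $\rho^2\le\gamma_{\sup}\le2\rho^2$.*

**Proof.** For the upper bounds, apply Theorem 3.1 to $f_d/\sum_j|w_j|$ with $\max(1,\rho)$ in place of $\rho$, and use $\Gamma(\rho)\le2\rho^2$. For the lower bounds, apply Theorem 4.1 with $d=\lceil C_0\ln(1/\varepsilon)\rceil$. □

The other two parameters in Theorem 3.1(i) are also needed. For $f(x)=e^{-R^2\|x\|^2}$ with $R\ge2$, there is an absolute $c>0$ such that
$$N_{\sup}(f,\tfrac14)\ge\max(d,\,cR^2).$$
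To see this, let $h$ have $n$ units and error at most $\frac14$. If $n<d$, some unit vector $z$ is orthogonal to all centers of $h$. Then $h(tz)=h(0)e^{-t^2}\ge\frac34e^{-t^2}$, which exceeds $f(tz)+\frac14$ at $t=\frac23$.

For the second bound, restrict $h$ to a line through the origin. It decreases by more than $\frac18$ between $0$ and $1/R$, and $\sup|h|\le\frac54$. Erdélyi (2006) proved that every combination $h$ of $n$ translates of $g$ satisfies $\sup|h'|\le C\sqrt n\sup|h|$. Hence $n\ge cR^2$.

## 5. The exact exponential cost in $\mathcal L^2(\mathbb R^d)$

In this section, we turn to the second norm in which kernel networks are known to be universal. Most of the $\mathcal L^2$-norm of a Gaussian comes from a region where its values are exponentially small in $d$. So the uniform bounds of Section 3 do not give polynomial bounds here.

**Theorem 5.1.** *Fix $\rho>0$ with $\rho\ne1$ and $\varepsilon\in(0,1)$. Let $f$ be a spherical unit of width $\rho$ on $\mathbb R^d$, normalized so that $\|f\|_{\mathcal L^2}=1$. Put $s:=(\rho-1/\rho)^2/4$ and $E(s):=(1+s)\ln(1+s)-s\ln s$. Then, as $d\to\infty$,*
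$$\ln N_2(f,\varepsilon)=\frac d2E(s)+\sqrt{\frac{d\,s(1+s)}2}\;\ln\Big(1+\frac1s\Big)\,\Phi^{-1}(1-\varepsilon^2)+O(\ln d).$$
*The implied constant depends on $\rho$ and $\varepsilon$.*

We derive this from an estimate valid for all radial functions. It uses the representation of Bargmann (1961).

Let $\hat g_c:=(2/\pi)^{d/4}e^{-\|\cdot-c\|^2}$ and define
$$U\hat g_c:=e^{-\|c\|^2/2}\big(c^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$
This is an element of the orthogonal sum of the spaces of symmetric tensors of orders $k\ge0$, each with the Frobenius norm. Both $\langle\hat g_c,\hat g_{c'}\rangle$ and $\langle U\hat g_c,U\hat g_{c'}\rangle$ equal $e^{-\|c-c'\|^2/2}$. By density, $U$ extends to a linear isometry on $\mathcal L^2(\mathbb R^d)$. It commutes with orthogonal transformations of $\mathbb R^d$.

Let $u$ be uniform on the unit sphere. Its moments are
$$\mathbb E(c\cdot u)^{2m}=\frac{\|c\|^{2m}}{\nu_m},\qquad\nu_m:=\prod_{i=0}^{m-1}\frac{d+2i}{1+2i}.\tag{9}$$
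The sequence $\nu_m$ is nondecreasing, and $e_m:=\sqrt{\nu_m}\;\mathbb E\,u^{\otimes2m}$ has norm 1.

A symmetric tensor invariant under all orthogonal transformations is zero in odd order and a multiple of $e_m$ in order $2m$. So every radial $f\in\mathcal L^2(\mathbb R^d)$ has an expansion $Uf=\sum_ma_me_m$.

**Theorem 5.2.** *Let $f\in\mathcal L^2(\mathbb R^d)$ be radial, with $Uf=\sum_ma_me_m$. Let $\Delta_n$ be its $\mathcal L^2$-distance from $\operatorname{span}_nG_d$. For all positive integers $n,k$ and all integers $l\ge0$,*
$$\Delta_n^2\ge\sum_ma_m^2\max\Big(0,1-\frac n{\nu_m}\Big),\qquad \Delta^2_{(2l+1)k}\le\sum_{m\le l}a_m^2\frac{\nu_m}k+\sum_{m>l}a_m^2 .$$

**Proof.** Let $h\in\operatorname{span}_nG_d$. The component of $Uh$ of order $2m$ has the form $T=\sum_{i\le n}b_ic_i^{\otimes2m}$. Viewed as a $d^m\times d^m$ matrix, $T$ has rank at most $n$ and trace $\sum_ib_i\|c_i\|^{2m}$. By (9),
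$$|\langle T,e_m\rangle|=\frac{|\operatorname{tr}T|}{\sqrt{\nu_m}}\le\sqrt{\frac n{\nu_m}}\;\|T\|.$$
Hence $\|a_me_m-T\|^2\ge a_m^2\max(0,1-n/\nu_m)$. Summing over $m$ proves the lower bound.

For the upper bound, put $Y(u):=\sum_{m\le l}a_m\sqrt{\nu_m}\,u^{\otimes2m}$. Its mean is $\sum_{m\le l}a_me_m$, and its squared norm is $\sum_{m\le l}a_m^2\nu_m$. So for some unit vectors $u_1,\dots,u_k$, the squared distance from $\frac1k\sum_iY(u_i)$ to $Uf$ is at most the claimed bound.

The curve
$$t\mapsto e^{t^2/2}\,U\hat g_{tu}=\big(t^ju^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$$
is analytic, and its $j$th derivative at 0 is $\sqrt{j!}\,u^{\otimes j}$. Replace these derivatives by difference quotients on the nodes $0,\delta,\dots,2l\delta$, and let $\delta\to0$. This shows that each $Y(u_i)$ lies in the closure of $U(\operatorname{span}_{2l+1}G_d)$. □

**Proof of Theorem 5.1.** We may center $f$ at the origin. Put $t:=(\rho^2-1)/(\rho^2+1)$, so that $s=t^2/(1-t^2)$. A Gaussian integral and (9) give
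$$(1-t^2)^{d/4}e^{t\|c\|^2/2}=e^{\|c\|^2/2}\langle f,\hat g_c\rangle=\sum_m\frac{a_m\|c\|^{2m}}{\sqrt{(2m)!\,\nu_m}}.$$
Comparing coefficients, we obtain
$$a_m^2=(1-t^2)^{d/2}\binom{d/2+m-1}{m}t^{2m}.$$
Thus $a_m^2=\Pr(X=m)$ for a negative binomial variable $X$. This variable is a sum of $d$ independent identically distributed variables with mean $s/2$, variance $s(1+s)/2$, and finite third moment.

Put
$$m_0:=\frac{ds}2+\sqrt{\frac{d\,s(1+s)}2}\;\Phi^{-1}(1-\varepsilon^2).$$
By the Berry–Esseen theorem, for large $d$ there are integers $m_\pm=m_0+O(1)$ such that
$$\Pr(X>m_+)\le\varepsilon^2-d^{-1/2},\qquad\Pr(X\ge m_-)\ge\varepsilon^2+d^{-1/2}.$$
Theorem 5.2 with $l=m_+$ and $k=\lceil d\,\nu_{m_+}\rceil$ gives
$$\Delta^2_{(2l+1)k}\le d^{-1}+\varepsilon^2-d^{-1/2}<\varepsilon^2.$$
For $n\le\nu_{m_-}/d$, it gives $\Delta_n^2\ge(1-d^{-1})(\varepsilon^2+d^{-1/2})>\varepsilon^2$. Therefore
$$\nu_{m_-}/d\le N_2(f,\varepsilon)\le(2m_++1)\lceil d\,\nu_{m_+}\rceil .$$

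By Stirling's formula, $\ln\nu_m=\frac d2E(2m/d)+O(\ln d)$ when $m/d$ stays in a compact subset of $(0,\infty)$. Expanding $E$ at $s$, where $E'(s)=\ln(1+1/s)$, completes the proof. □

The leading term in Theorem 5.1 does not depend on $\varepsilon$. So with $e^{\beta d}$ units, the best relative error tends to 1 if $\beta<E(s)/2$ and to 0 if $\beta>E(s)/2$. The formula is also unchanged when $\rho$ is replaced by $1/\rho$. For example, a unit of twice or half the kernel width costs about $1.666^d$ kernel units.

## 6. Conclusion

We have estimated the rates asked for by Kůrková and Kainen (2014) in both norms that they considered. In the supremum norm, a kernel as wide as the widest unit of a network reproduces that network at polynomial cost. The cost is polynomial in the dimension, the ratio of the widths, the absolute sum of the output weights, and $1/\varepsilon$. Its order $\varepsilon^{-2}$ is optimal, among bounds polynomial in $d$, for every network of spherical units that is not a kernel network. In $\mathcal L^2(\mathbb R^d)$, a single unit of another width has exponential cost, with an explicit exponent.

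Several questions remain open. We have determined $\gamma_{\sup}$ for $\rho>2/\sqrt3$ only within a factor 2, and $\gamma_{\rm ms}$ for $\rho>\sqrt2$ only within a factor 1.18. For fixed $\varepsilon\le\frac14$ and $R\ge2$, the best power of $d$ in Theorem 3.1(i) lies between 1 and 2. Finally, our constructions use freely placed centers and large output weights. They do not show that regularized kernel algorithms, with centers at the data points, attain the same rates.
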